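# Exact Matrix Completion via Nonconvex $M_p$-Minimization at the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix completion asks for a low-rank matrix with prescribed entries. Minimizing the nonconvex $M_p$-norm (the Schatten $p$-quasi-norm, $0<p<1$) is expected to need fewer entries than minimizing the nuclear norm, but guarantees based on restricted isometries do not apply to entry sampling. We prove that, for random matrices of fixed rank, it needs no more entries than rank minimization itself. Specifically, let $W$ be an $n\times n$ matrix of fixed rank $r$ with random singular vectors and arbitrary singular values, and reveal its entries in random order. With probability tending to one, $W$ becomes the unique $M_p$-minimizer at the very step at which every row and column contains $r$ revealed entries. One step earlier there are infinitely many completions of rank $r$. This holds simultaneously for all $p\in(0,p_0]$, for any fixed $p_0<1$, whereas nuclear norm minimization still fails with asymptotically twice as many entries. The result follows from a theorem for all incoherent matrices of fixed rank, which reduces global optimality to a test on single rows and columns. That theorem also gives the exact threshold for incoherent matrices with bounded integer entries.

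AMS Subject Classification: 15A83, 90C26, 05C80

## 1 Introduction

*Matrix completion* is the problem of recovering a matrix $W\in\mathbb R^{n\times n}$ of small rank $r$ from its entries on a set $\Omega$ of positions. Its natural formulation is the *rank minimization problem*

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\ \ X_{ij}=W_{ij},\ (i,j)\in\Omega. \tag{1}$$

The usual convex substitute is *nuclear norm minimization* (NNM),

$$\min\ \|X\|_*\quad\text{s.t.}\ \ X_{ij}=W_{ij},\ (i,j)\in\Omega, \tag{2}$$

where $\|X\|_*$ is the sum of the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Between the two lies *$M_p$-minimization*,

$$\min\ \|X\|_p^p:=\sum_l\sigma_l(X)^p\quad\text{s.t.}\ \ X_{ij}=W_{ij},\ (i,j)\in\Omega, \tag{3}$$

with $0<p<1$. One gives up convexity in the hope of needing less data, as Chartrand [4] observed for sparse vectors. The basic question is how much of the gap between (2) and (1) is closed by (3).

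Much is known about the two ends when $\Omega$ is random. For NNM, the work of Candès and Recht [2], Candès and Tao [3] and Ding and Chen [5] led to the recent theorems of Hariri [8] and Yan et al. [21]. These show that $O(\mu_0nr\log n)$ entries suffice for a matrix of coherence $\mu_0$, which is optimal up to a constant factor. For (1), Király, Theran and Tomioka [9] developed an algebraic theory of generic matrices. Garamvölgyi, Jackson, Jordán and Villányi [6] showed that $(1+o(1))n\log n$ entries determine a generic matrix of fixed rank.

Less is known about (3). For general linear measurements, Kong and Xiu [10] proved exact recovery under a restricted isometry condition that does not depend on $p$. Further conditions were given by Yue and So [22] and by Malek-Mohammadi, Babaie-Zadeh and Skoglund [12]. Such conditions guarantee the recovery of all matrices of rank $r$, so they fail as soon as one entry is unobserved. Nor can one simply transfer a guarantee from $p=1$: for nonuniform recovery of vectors, $p<1$ can be worse than $p=1$ [19]. For entry sampling there is numerical evidence in favor of nonconvex penalties [13], and there are error bounds that do not give exact recovery [15].

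This paper shows that at fixed rank the gap is closed completely, however near the fixed exponent $p$ is to $1$. Let $W$ have random singular vectors and reveal its entries in random order. Let $\tau_r$ be the first step at which every row and column contains $r$ entries, so that $\tau_r=(1+o(1))n\log n$ by the coupon collector estimate. We prove that, with probability tending to one,

$$\min\{s:\ W\text{ is the unique minimizer of (3) after } s \text{ entries}\}=\tau_r .$$

The same step is the threshold for (1), while (2) still fails after $2n\log n$ entries. As in [10], one guarantee covers a whole range of exponents. No bound on the condition number is needed. To our knowledge, this is the first determination of the exact sample size of $M_p$-minimization under random entry sampling. Like [10], our results concern the global minimizer and make no claim about an algorithm.

The difference between $p<1$ and $p=1$ has a simple source. If the entries of $W$ have size one, its leading singular values have size $n$. Changing one row then lowers $\|W\|_p^p$ by only about $n^{p-1}$. Restoring the observed entries of that row creates a new singular value, typically at a cost of order one. The work lies in extending this comparison to all completions, of any rank and size. We do so by an inequality that does not involve the objective (Lemma 2.5): a completion can lower a singular value of $W$ only by raising later ones.

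Several tools are borrowed. The sign-pattern bound for low-rank matrices was applied to completion by Srebro, Alon and Jaakkola [17]. The separation of exceptional vertices is the classical route to hitting times in random graphs [1]; see [11] for a hitting-time theorem on generic rigidity. The use of expansion to control a small set of errors comes from coding theory [16]. Our block decomposition is an oblique form of the one in [10, 14], combined with the skeleton formula [7].

Section 2 states and proves the general theorem. Section 3 derives the exact thresholds for random matrices and for integer matrices.

## 2 The main results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal U,\mathcal V$ be $r$-dimensional subspaces of $\mathbb R^n$. Choose basis matrices $U,V\in\mathbb R^{n\times r}$ with $U^TU=V^TV=n\,\mathrm{Id}$, and let $u_i,v_j\in\mathbb R^r$ be their rows. We call $\mathcal U$ *$\mu$-spread* if

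$$\frac1n\sum_{i=1}^n\exp(|u_i|^2/\mu)\le2, \tag{4}$$

and likewise for $\mathcal V$. The usual incoherence condition $\max_i|u_i|^2\le\mu_0r$ implies (4) with $\mu=\mu_0r/\log2$. Put $\mathcal M:=\{UMV^T:M\in\mathbb R^{r\times r}\}$.

We regard a set of positions as a bipartite graph whose $2n$ vertices are the rows and the columns. Set $\xi_i:=u_i$ for a row $i$ and $\xi_j:=v_j$ for a column $j$. For $0\le\kappa<1$, a vertex is *$\kappa$-spanned* if for every unit vector $z\in\mathbb R^r$ it has a neighbor $j$ with $|\langle z,\xi_j\rangle|>\kappa$. None of these notions depends on the choice of bases.

Order the $n^2$ positions uniformly at random, and let $\Omega_s$ consist of the first $s$. Define

$$\tau(\kappa):=\min\{s:\ \text{every vertex is }\kappa\text{-spanned in }\Omega_s\}.$$

Before step $\tau(0)$, no $W\in\mathcal M$ of rank $r$ is the unique solution of (1). Indeed, if $z\ne0$ is orthogonal to all $v_j$ observed in row $i$, then every matrix $W+t\,e_i(Vz)^T$ is feasible and has rank at most $r$. The same applies to columns. Our main theorem says that this local obstruction is the only one, up to a polynomially small margin.

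**Theorem 2.1** *Fix $r\ge1$, $\mu>0$ and $p_0\in(0,1)$. There is $\gamma=\gamma(r,\mu,p_0)>0$ such that, for any $\mu$-spread $\mathcal U$ and $\mathcal V$, the following holds with probability $1-o(1)$ as $n\to\infty$. For every $s\ge\tau(n^{-\gamma})$, every $W\in\mathcal M$ and every $p\in(0,p_0]$, the matrix $W$ is the unique minimizer of both (1) and (3) with $\Omega=\Omega_s$.*

Throughout, $n$ is large, and

$$d:=\log n,\qquad \delta:=d^{-1/9}.$$

The letters $c,C$ denote positive constants that depend only on $r,\mu,p_0$ and may change from line to line. All $o(1)$ terms are uniform in the subspaces and matrices, and "w.h.p." means with probability $1-o(1)$.

By (4), all moments of $|\xi_i|$ over a uniformly chosen vertex are bounded. Also $|\xi_i|^2\le\mu\log(2n)$ for every $i$, and at most $4n/T$ vertices satisfy $|\xi_i|^2>\mu\log T$. If $U_0$ consists of $r$ independent uniformly chosen rows of $U$, then

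$$\mathbb P\big(\sigma_r(U_0)\ge c\big)\ge c, \tag{5}$$

with $c=c(r,\mu)$, and likewise for $V$. To see this, note that $\mathbb E\langle z,u_i\rangle^2=1$ for every unit $z$. By the Paley–Zygmund and Markov inequalities, the event that $|\langle z,u_i\rangle|\ge1/2$ and $|u_i|\le C$ has probability at least $c$. Apply this to each row in turn, with $z$ orthogonal to the earlier rows. With probability bounded below, $U_0$ then has bounded rows and $|\det U_0|\ge2^{-r}$.

The first lemma collects everything we need from the random order.

**Lemma 2.2** *There is $c_0=c_0(r,\mu)\in(0,1)$ with the following property. Fix $\gamma>0$, put $\kappa=n^{-\gamma}$, and let $G$ be the graph $\Omega_{\tau(\kappa)}$. W.h.p. there are vertex sets $B,B'$ such that:*

*i) All degrees are at most $Cd$, and every vertex set $S$ spans at most $C|S|(1+d\sqrt{|S|/n})$ edges.*

*ii) $|B|\le n^{1-c_0}$. For every unit $z$, each $i\notin B$ has at least $c_0d$ neighbors $j\notin B$ with $|\langle z,\xi_j\rangle|\ge c_0$.*

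*iii) For every unit $z$, each $i\notin B'$ has a neighbor $j\notin B$ with $|\langle z,\xi_j\rangle|>\kappa$, and each $i\in B'$ has a neighbor $j\notin B'$ with $|\langle z,\xi_j\rangle|>\kappa$.*

*iv) If a matrix $Z$ vanishes on $G$ and $\sum_{l>3r}\sigma_l(Z)\le nN$ with $N>0$, then at most $\delta n^2$ entries satisfy $|Z_{ij}|>\delta N$.*

**Proof.** Give each position an independent Poisson clock of rate $1/n$, and let $G_t$ be the set of positions that have rung by time $t$. The first rings occur in uniformly random order. The edges of $G_t$ are independent, each with probability at most $t/n$. Each vertex sees rings at rate one, and their other endpoints are independent and uniform.

Group the rings at a vertex into consecutive $r$-tuples, and call a tuple *sound* if its vectors satisfy the event in (5). For each unit $z$, a sound tuple contains some $j$ with $|\langle z,\xi_j\rangle|\ge c$. By Chernoff's bound, a vertex has at least $ct$ sound tuples by time $t$, except with probability $Ce^{-ct}$.

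Let $F(t)$ be the largest, over all vertices, of the probability of not being $\kappa$-spanned in $G_t$. Then $F$ is continuous, $F(t)\ge e^{-t}$, and $F(t_+)\le n^{-2}$ for a suitable $t_+=Cd$. Hence $F(t_-)=d/n$ for some $t_-\in[d/2,t_+]$. The neighborhoods of the vertices on one side are independent and identically distributed. So w.h.p. some vertex is not $\kappa$-spanned at time $t_-$, and

$$G_{d/2}\subseteq G_{t_-}\subseteq G\subseteq G_{t_+}.$$

i) By Chernoff's bound, w.h.p. each vertex sees at most $Cd$ rings by time $t_+$. For $1\le a\le 2n$ put $k=C(1+d\sqrt{a/n})$ with $C$ large. The probability that some $a$ vertices span at least $ka$ edges of $G_{t_+}$ is at most

$$\Big(\frac{2en}{a}\Big)^a\Big(\frac{eat_+}{kn}\Big)^{ka}\le\Big(\frac{2en}{a}\Big)^a\Big(\frac1{10}\sqrt{\frac an}\Big)^{4a}\le\Big(\frac a{4n}\Big)^a .$$

The sum over $a$ is $o(1)$.

ii) Let $B$ be the set of vertices that, for some unit $z$, have fewer than $2c_0d$ neighbors $j$ in $G_{d/2}$ with $|\langle z,\xi_j\rangle|\ge c_0$. The probability that some position at a given vertex rings three times by time $d/2$ is $O(d^3/n^2)$. The count of sound tuples therefore gives $\mathbb P(i\in B)\le n^{-2c_0}$ if $c_0$ is small. By Markov's inequality, w.h.p. $|B|\le n^{1-c_0}$.

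We use the following observation repeatedly. Suppose an event for $G_t$, $t\le t_+$, is evaluated after a bounded number of prescribed positions are deleted. Then its probability at most doubles, since those positions are absent anyway with probability at least $1/2$.

Put $k_0=\lceil1/c_0\rceil$. Suppose that $i$ has neighbors $j_1,\dots,j_{k_0}\in B$ in $G_{t_+}$. Each $j_a$ stays in $B$ when the position $ij_a$ is deleted. These $k_0$ events are independent of one another and of the presence of the edges $ij_a$. The expected number of such configurations is thus at most $2n(2t_+n^{-2c_0})^{k_0}=o(1)$. So w.h.p. every vertex has fewer than $k_0$ neighbors in $B$, which gives ii).

iii) Let $B'$ be the set of vertices that fail to be $\kappa$-spanned in $G_{t_-}$ after the deletion of some set of at most $k_0$ edges. The first assertion follows from the last paragraph. Summing over the deleted set, we get

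$$\mathbb P(i\in B')\le\sum_{k\le k_0}t_+^k\cdot2F(t_-)\le d^C/n.$$

Membership in $B'$ also survives the deletion of an edge. The expected number of edges of $G_{t_+}$ inside $B'$ is therefore at most $nt_+(2d^C/n)^2=o(1)$. Since every vertex is $\kappa$-spanned in $G$, the second assertion follows.

iv) Put $k=\lceil\sqrt d\,\rceil$, and consider the class of sets $\{(i,j):|Y_{ij}|>t\}$ with $t>0$ and $\operatorname{rank}Y\le k+3r$. After scaling to $t=1$ and factoring $Y$, membership is decided by the sign of a quartic polynomial in $v=2n(k+3r)$ variables. A slight rescaling removes ties. By Warren's theorem [20], $M\ge v$ such polynomials have at most $(16eM/v)^v$ strict sign patterns. The class therefore has VC dimension at most $Cnk$.

For a class of VC dimension $D$ and $M$ independent samples, the expected largest difference between empirical and true frequencies is at most $C\sqrt{D/M}$ [18, Theorem 8.3.23]. Take as samples the rings up to time $d/2$, of which there are w.h.p. at least $nd/4$. The bound is $Cd^{-1/4}$, so w.h.p. all these differences are at most $d^{-1/8}$.

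Now write $Z=Y_0+PQ^T$ with $\operatorname{rank}Y_0\le3r$ and $\|P\|_F^2=\|Q\|_F^2\le nN$. Let $H$ have $k$ columns and independent centered Gaussian entries of variance $1/k$, and put $Y=Y_0+PHH^TQ^T$. In terms of the rows of $P$ and $Q$,

$$\mathbb E|Y_{ij}-Z_{ij}|\le\sqrt{2/k}\,|P_i||Q_j|\le(|P_i|^2+|Q_j|^2)/\sqrt k .$$

Each vertex occurs in at most $Cd$ samples. So for some $H$ the average of $|Y_{ij}-Z_{ij}|$ is at most $CNd^{-1/4}$, both over the samples and over all positions.

Take $t=Nd^{-1/8}$. As $Z$ vanishes on the samples, $|Y_{ij}|>t$ on a fraction at most $Cd^{-1/8}$ of the samples, and hence of all positions. Thus $|Z_{ij}|>2t$ on a fraction at most $Cd^{-1/8}$ of all positions. This gives iv). □

From now on we fix $\theta\in(0,1)$ and $\gamma$ by

$$\vartheta:=\theta^{2r}>1-(1-p_0)^r,\qquad\gamma:=c_0(1-\theta)/5, \tag{6}$$

and we assume that $G$ satisfies i)–iv). No further property of the random order is used.

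Let $W\in\mathcal M$, let $X$ agree with $W$ on $G$, and put $Z:=X-W$. We normalize the singular values by

$$w_l:=\sigma_l(W)/n,\qquad\lambda_l:=\sigma_l(X)/n .$$

Properties i)–iv) do not depend on the bases, so we may assume $W=U\Sigma V^T$ with $\Sigma=\mathrm{Diag}(w_1,\dots,w_r)$.

For a set $I$ of rows, let $U_I$ be $U$ with the rows outside $I$ replaced by zero, and define $V_J$ in the same way. Suppose that

$$\|U-U_I\|_F^2\le\beta n,\qquad\|V-V_J\|_F^2\le\beta n. \tag{7}$$

Then $U_I^TU/n\succeq(1-\beta)\mathrm{Id}$ and $\|U_I\|\le\sqrt n$, and likewise for $V$. Hence, for $l\le r$,

$$\lambda_l\ \ge\ n^{-2}\sigma_l(U_I^TXV_J)\ \ge\ (1-2\beta)w_l-n^{-2}\|U_I^TZV_J\|. \tag{8}$$

We apply (8) first to obtain a coarse bound.

**Lemma 2.3** *For $j\le r$ we have $\lambda_j\ge w_j-o(1)\big(w_j+\sum_{l>r}\lambda_l\big)$.*

**Proof.** Take any $N>\sum_{l>r}\lambda_l$. Then $Z=Y+E$ with $\operatorname{rank}Y\le2r$ and $\|E\|_F\le\|E\|_*\le nN$. By Lemma 2.2 iv), the set $\mathcal E$ of positions with $|Z_{ij}|>\delta N$ has at most $\delta n^2$ elements. Put $T=\delta^{-1/8}$. Then $|Y_{ij}|>2TN$ on a fraction at most $\delta+T^{-2}\le2T^{-2}$ of the positions.

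Choose $q=\lceil T\rceil$ columns independently and uniformly. Let $I$ be the set of rows $i$ with $|Y_{ij}|\le2TN$ for all chosen $j$, so that $\mathbb E|I^c|\le2qn/T^2$. Let $J$ index those columns of $Y$ that are combinations of the chosen ones with coefficients of total absolute value at most $2r$.

Among any $q+1$ columns, take a basis of their span with maximal volume. It has at most $2r$ elements, and by Cramer's rule it represents the other columns with coefficients in $[-1,1]$. By symmetry, $\mathbb E|J^c|\le2rn/(q+1)$.

Fix a choice with $|I^c|+|J^c|\le Cn/T$. Then (7) holds with $\beta=o(1)$. On $I\times J$ we have $|Y_{ij}|\le4rTN$, so the restriction of $Z$ to $I\times J$ has Frobenius norm at most $CTNn$. By the Cauchy–Schwarz inequality and the bound on fourth moments,

$$\|U_I^TZV_J\|\le r\delta Nn^2+CTNn\Big(\sum_{(i,j)\in\mathcal E}|u_i|^2|v_j|^2\Big)^{1/2}\le C\delta^{1/8}Nn^2 .$$

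The claim follows from (8). □

Exact recovery needs a bound whose error vanishes with $Z$. For $1\le m\le\operatorname{rank}W$, let $\beta_m$ be the least $\beta$ for which some $I,J$ satisfy (7) and

$$\|U_I^TZV_J\|\le\beta w_mn^2 .$$

Empty sets show that $\beta_m\le r$. Also $\beta_m\le\beta_{m+1}$ when $m<\operatorname{rank}W$. By (8),

$$\lambda_j\ge(1-3\beta_m)w_j\qquad(j\le m). \tag{9}$$

In a product $PQ^T$, we write $P_\perp$ for the orthogonal projection of the columns of $P$ onto $\mathcal U^\perp$, and $Q_\perp$ for that of the columns of $Q$ onto $\mathcal V^\perp$.

**Lemma 2.4** *There is a constant $\varepsilon_0\in(0,1)$ with the following property. Let $1\le m\le\operatorname{rank}W$ and $0<N\le\varepsilon_0w_m$. Suppose that $X=L+PQ^T$, where*

$$\operatorname{rank}L\le m,\qquad\|P\|_F^2+\|Q\|_F^2\le\varepsilon_0nw_m,\qquad\|P_\perp\|_F^2+\|Q_\perp\|_F^2\le nN .$$

*Then $\beta_m\le C(N/w_m)^{\theta^2}$. Moreover, if $\operatorname{rank}X\le m$, then $X=W$.*

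**Proof.** Scale so that $w_m=1$. We attach an error to each vertex, show that few vertices have a large error, and then discard those vertices.

*Step 1: a block decomposition.* The matrix $Z-P_\perp Q_\perp^T$ is the sum of $L$, a matrix with columns in $\mathcal U$, and a matrix with rows in $\mathcal V$. Its rank is thus at most $3r$. Since $\|P_\perp Q_\perp^T\|_*\le nN$, Lemma 2.2 iv) shows that at most $\delta n^2$ entries of $Z$ exceed $N$ in absolute value. Call these entries *large*.

Choose $r$ rows and $r$ columns independently and uniformly, and let a subscript $0$ denote restriction to the chosen indices. By (5) and Markov's inequality, some choice has all of the following properties, with $C$ independent of $\varepsilon_0$:

- $\|U_0^{-1}\|,\|V_0^{-1}\|\le C$;
- $\|P_0\|_F^2+\|Q_0\|_F^2\le C\varepsilon_0$ and $\|(P_\perp)_0\|_F^2+\|(Q_\perp)_0\|_F^2\le CN$;
- the block $Z_{00}$ has no large entry, and the chosen rows and columns contain at most $C\delta n$ large entries.

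Define oblique projections by $\Pi y=y-UU_0^{-1}y_0$ and $\Pi'y=y-VV_0^{-1}y_0$. They annihilate $\mathcal U$ and $\mathcal V$, respectively. Every $n\times n$ matrix $Y$ decomposes as

$$Y=UK(Y)V^T+a(Y)V^T+Ub(Y)^T+\Pi Y\Pi'^T, \tag{10}$$

where

$$K(Y)=U_0^{-1}Y_{00}V_0^{-T},\qquad a(Y)=\Pi Y_{\cdot0}V_0^{-T},\qquad b(Y)=\Pi'(Y_{0\cdot})^TU_0^{-T}.$$

For $Y=W$ we have $K(W)=\Sigma$, and the other three terms vanish. Also $\|K(Z)\|\le CN$ and $\|K(PQ^T)\|\le C\varepsilon_0$. Since $L=W+Z-PQ^T$, a small $\varepsilon_0$ ensures $\sigma_m(K(L))\ge1/2$.

Write $L=L_1L_2^T$ with $m$ columns in each factor. Then $K(L)=K_1K_2^T$, where $K_1=U_0^{-1}(L_1)_0$ and $K_2=V_0^{-1}(L_2)_0$ have full column rank. The pseudoinverse satisfies $K_2^TK(L)^+K_1=\mathrm{Id}$ and $\|K(L)^+\|\le2$. Therefore

$$\Pi Z\Pi'^T=a(L)K(L)^+b(L)^T+(\Pi P)(\Pi'Q)^T. \tag{11}$$

For a row $i$, let $\alpha_i$ be the $i$-th row of $a(Z)$, and let $y_i$ be the norm of the $i$-th row of $\Pi P$. For a column $j$, define $\alpha_j$ and $y_j$ from $b(Z)$ and $\Pi'Q$. For every vertex put

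$$h_i:=y_i^2+N|\xi_i|^2,\qquad x_i:=|\alpha_i|+h_i .$$

Because $\Pi P=\Pi P_\perp$ and $\Pi'Q=\Pi'Q_\perp$, we have $\sum_ih_i\le CnN$.

The rows of $a(L)=a(Z)-(\Pi P)(V_0^{-1}Q_0)^T$ have norms at most $|\alpha_i|+Cy_i$, and similarly for $b(L)$. So (10) and (11) give, for every row $i$ and column $j$,

$$\big|Z_{ij}-\langle\alpha_i,\xi_j\rangle-\langle\alpha_j,\xi_i\rangle\big|\le C(x_i+\sqrt{x_i})(x_j+\sqrt{x_j}). \tag{12}$$

If row $i$ has no large entry in the chosen columns, then $|\alpha_i|\le CN(1+|\xi_i|)$, and hence $x_i\le C(N+h_i)$. The same holds for columns. It follows that

$$\#\{i:x_i>t\}\le Cn(\delta+N/t)\qquad(t>0). \tag{13}$$

*Step 2: removing the term $\delta$ from (13).* Let $t,\zeta\in(0,1]$, and let $i$ be a vertex with $x_i>t$ and $h_i\le t/2$. Then $|\alpha_i|\ge x_i/2$. We claim that every neighbor $j$ of $i$ satisfies

$$|\langle\alpha_i,\xi_j\rangle|\ge\zeta|\alpha_i|\quad\Longrightarrow\quad x_j>\frac{c\,\zeta^2t}{1+|\xi_i|}. \tag{14}$$

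Indeed, suppose that $x_j\le\eta t$ with $\eta\le1$. Then $x_j+\sqrt{x_j}\le2\sqrt{\eta t}$ and $(x_i+\sqrt{x_i})\sqrt t\le2x_i$. Since $Z$ vanishes on the edge $ij$, (12) gives $\zeta/2\le|\xi_i|\eta+C\sqrt\eta$. This is false for $\eta=c\zeta^2/(1+|\xi_i|)$ with $c$ small, which proves (14).

Put $f(t):=n^{-1}\#\{i\notin B:x_i>t\}$. We show that, for a large constant $C_*$,

$$f(t)\le C_*N/t\qquad(0<t\le1). \tag{15}$$

For $t\le N/\delta$ this follows from (13). We proceed by induction over the dyadic ranges of $T:=t/N>1/\delta$.

Discard the vertices with $h_i>t/2$ or $|\xi_i|^2>\mu\log T$. There are at most $Cn/T$ of them. Put

$$\omega:=C\sqrt{\log\min\{T,2n\}}\ge2,\qquad S:=\{j\notin B:x_j>t/\omega\}.$$

Each remaining $i\notin B$ with $x_i>t$ lies in $S$. By Lemma 2.2 ii) and (14) with $\zeta=c_0$, it has at least $c_0d$ neighbors in $S$. Counting the edges in $S$ by Lemma 2.2 i), and using the induction hypothesis at $t/\omega$, we obtain

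$$f(t)\le\frac CT+Cf(t/\omega)\Big(\frac1d+\sqrt{f(t/\omega)}\Big)\le\frac CT+\frac{C_*}T\cdot C\Big(\frac\omega d+\omega\sqrt{\frac{C_*\omega}T}\Big).$$

Here $C$ does not depend on $C_*$. The last bracket is $o(1)$ uniformly in $T>1/\delta$, because $\omega\le C\sqrt d$ and $\omega\le C\sqrt{\log T}$. This proves (15) for $C_*\ge2C$.

It remains to count the vertices of $B$. With $\zeta=\kappa$, the conclusion of (14) gives $x_j>t/D$, where $D:=C\sqrt d\,n^{2\gamma}$. The first part of Lemma 2.2 iii), the degree bound and (15) yield

$$\#\{i\notin B':x_i>t\}\le CdD\,nN/t\qquad(0<t\le1).$$

The second part of iii) then yields

$$\#\{i:x_i>t\}\le Cd^2D^2nN/t\le n^{1+5\gamma}N/t.$$

By (6) and the inequality $\min\{a,b\}\le a^{1-\theta}b^\theta$,

$$\#\{i\in B:x_i>t\}\le\min\{n^{1-c_0},\,n^{1+5\gamma}N/t\}\le n(N/t)^\theta .$$

Together with (15) and $f\le2$, this gives $\#\{i:x_i>t\}\le Cn(N/t)^\theta$ for $0<t\le1$. Integrating over $t$, we arrive at

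$$\sum_i\min\{x_i,1\}\le CnN^\theta. \tag{16}$$

*Step 3: discarding vertices.* Let $I$ and $J$ be the rows and columns with $x_i\le1$. By (16), at most $CnN^\theta$ vertices are excluded. Hölder's inequality gives (7) with $\beta=CN^{\theta^2}$. On $I\times J$, (12) implies

$$|Z_{ij}|\le x_i|v_j|+|u_i|x_j+C\sqrt{x_ix_j}. \tag{17}$$

By (16), Hölder's inequality and the moment bounds,

$$\sum_{i\in I}x_i|u_i|\le CnN^{\theta^2},\qquad\sum_{i\in I}\sqrt{x_i}\,|u_i|\le CnN^{\theta/2},$$

and similarly for $J$. Hence

$$\|U_I^TZV_J\|\le\sum_{I\times J}|u_i||v_j||Z_{ij}|\le Cn^2N^{\theta^2},$$

which proves the bound on $\beta_m$.

If $\operatorname{rank}X\le m$, take $P=Q=0$ and let $N\to0$ with $n$ fixed. By (16) all $x_i$ tend to zero, and (17) gives $Z=0$. □

We can now compare the two spectra. Define

$$g_m:=\sum_{l>m}(\lambda_l-w_l)_+,$$

the total amount by which the normalized singular values after the $m$-th have increased.

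**Lemma 2.5** *For $1\le j\le m\le\operatorname{rank}W$,*

$$1-\frac{\lambda_j}{w_j}\le C\Big(\frac{g_m}{w_m}\Big)^{\vartheta}.$$

**Proof.** Put $\theta_m:=\theta^{2(r-m+1)}\ge\vartheta$. The claim is trivial if $g_m\ge w_m$. By (9), it is therefore enough to show

$$\beta_m\le C(g_m/w_m)^{\theta_m}. \tag{18}$$

We use downward induction on $m$, starting at $\operatorname{rank}W$. Let $\varepsilon_1:=\varepsilon_0/(2r+2)$. If $g_m\ge\varepsilon_1w_m$, then (18) follows from $\beta_m\le r$. If $g_m<\varepsilon_1w_m\le w_{m+1}$, it follows from the induction hypothesis, since $\beta_m\le\beta_{m+1}$ and $g_{m+1}\le g_m$. So we assume that $g_m$ and $w_{m+1}$ are both less than $\varepsilon_1w_m$.

Truncating the singular value decomposition, write $X=L+PQ^T$ with $\operatorname{rank}L\le m$ and

$$\|P\|_F^2=\|Q\|_F^2=n\nu,\qquad\nu:=\sum_{l>m}\lambda_l\le g_m+rw_{m+1}\le\varepsilon_0w_m/2 .$$

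Let $N:=(\|P_\perp\|_F^2+\|Q_\perp\|_F^2)/n\le2\nu$. We claim that

$$N\le Cw_m(g_m/w_m)^{\theta_{m+1}}. \tag{19}$$

If $w_{m+1}=0$, this is clear from $\nu=g_m$. Otherwise, let $I,J$ attain $\beta:=\beta_{m+1}$, and put $A=U_I/\sqrt n$ and $A'=V_J/\sqrt n$. Since $A^TLA'$ has rank at most $m$, (8) gives

$$\frac{\|A^TP\|_F^2+\|A'^TQ\|_F^2}2\ge\|A^TPQ^TA'\|_*\ge\sum_{l>m}\sigma_l(A^TXA')\ge n(\nu-g_m-3r\beta w_{m+1}).$$

As $\|A\|\le1$, we have $\|P-AA^TP\|_F^2\le\|P\|_F^2-\|A^TP\|_F^2$. The columns of $UA^TP/\sqrt n$ lie in $\mathcal U$, so (7) gives

$$\|P_\perp\|_F\le\|P-AA^TP\|_F+\sqrt\beta\,\|P\|_F .$$

The same two bounds hold for $Q$. Combining them, we get

$$N\le4(g_m+3r\beta w_{m+1})+4\beta\nu\le C(g_m+\beta w_{m+1}).$$

By the induction hypothesis,

$$\beta w_{m+1}\le Cw_{m+1}^{1-\theta_{m+1}}g_{m+1}^{\theta_{m+1}}\le Cw_m(g_m/w_m)^{\theta_{m+1}}.$$

This proves (19). Lemma 2.4 now yields (18). If $N=0$, we apply that lemma with arbitrarily small positive $N$. □

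With Lemmas 2.3 and 2.5 in hand, the main theorem reduces to an argument about two sequences of numbers.

**Proof of Theorem 2.1.** Revealing more entries only shrinks the feasible set, so we may take $\Omega=G$. The case $W=0$ is trivial. Let $r':=\operatorname{rank}W\ge1$, and let $X\ne W$ be feasible. The first step treats the exponent $p_0$ in a stronger form, and the second deduces the remaining cases.

*Step 1.* We show that

$$\sum_{l>k}\sigma_l(X)^{p_0}>\sum_{l>k}\sigma_l(W)^{p_0}\qquad(k=0,1,\dots,r'). \tag{20}$$

Write $p=p_0$ and suppose that (20) fails for some $k$. Put $\Delta_l:=(\lambda_l^p-w_l^p)_+$. By Lemma 2.4, $\operatorname{rank}X>r'$, so $\sum_{l>k}\Delta_l>0$. Scale $X$ and $W$ together so that this sum equals $1$.

Since (20) fails, some $j$ with $k<j\le r'$ satisfies $w_j^p-\lambda_j^p\ge1/r$. Using $x^p\ge x$ on $[0,1]$, we obtain

$$w_j\ge r^{-1/p},\qquad1-\frac{\lambda_j}{w_j}\ge\frac1{r\,w_j^p}. \tag{21}$$

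Let $\rho_l:=\max\{w_l,1\}$. The mean value theorem for $x\mapsto x^{1/p}$ gives $(\lambda_l-w_l)_+\le C\Delta_l\rho_l^{1-p}$ for $l>k$. Thus

$$g_m\le C\rho_{m+1}^{1-p}\qquad(j\le m\le r'). \tag{22}$$

In particular, $\sum_{l>r}\lambda_l\le g_{r'}\le C$. Lemma 2.3 and the first part of (21) give $1-\lambda_j/w_j\le o(1)$. By the second part of (21), $w_j$ is then bounded below by a quantity that tends to infinity with $n$.

On the other hand, Lemma 2.5, (21) and (22) give

$$\rho_m\le C\,w_j^{p/\vartheta}\rho_{m+1}^{1-p}\qquad(j\le m\le r').$$

Iterating from $\rho_{r'+1}=1$ down to $\rho_j=w_j$, we find

$$\log w_j\le C+\frac p\vartheta\sum_{i=0}^{r-1}(1-p)^i\log w_j=C+\frac{1-(1-p)^r}{\vartheta}\log w_j .$$

By (6) the last coefficient is less than $1$, so $w_j\le C$. This is a contradiction for large $n$, and (20) follows.

*Step 2.* For $y>0$ put $\Phi_y(X):=\sum_l\min\{\sigma_l(X)^{p_0},y\}$. Let $k$ be the number of indices with $\sigma_l(X)^{p_0}>y$. If $k\le r'$, then (20) gives

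$$\Phi_y(X)=ky+\sum_{l>k}\sigma_l(X)^{p_0}>ky+\sum_{l>k}\sigma_l(W)^{p_0}\ge\Phi_y(W).$$

If $k>r'$, then $\Phi_y(X)\ge ky>r'y\ge\Phi_y(W)$.

Now let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi\not\equiv0$. Interpolate $\varphi$ linearly at $0$ and the finitely many points $\sigma_l(X)^{p_0}$, $\sigma_l(W)^{p_0}$. This shows that on these points $\varphi$ is a nonzero nonnegative combination of functions $\min\{\cdot,y\}$. Hence

$$\sum_l\varphi(\sigma_l(X)^{p_0})>\sum_l\varphi(\sigma_l(W)^{p_0}).$$

The choice $\varphi(x)=x^{p/p_0}$ gives the assertion for (3), and $\varphi=\mathbf 1_{(0,\infty)}$ gives the assertion for (1). □

The proof covers more than the $M_p$-norms. We record the general statement, which includes their truncated and capped variants.

**Theorem 2.6** *Under the assumptions of Theorem 2.1, w.h.p. the following holds for all $s\ge\tau(n^{-\gamma})$ and all $W\in\mathcal M$. Every $X\ne W$ that agrees with $W$ on $\Omega_s$ satisfies (20). Consequently, $W$ is the unique completion minimizing $\sum_l\varphi(\sigma_l(X)^{p_0})$, simultaneously for all concave nondecreasing $\varphi\not\equiv0$ with $\varphi(0)=0$.*

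Some polynomial margin in the row test is necessary. Take $W=UV^T$, a row $i$ and a unit vector $z$. Put $a=\langle u_i,z\rangle$ and $\ell^2=\sum_{j:(i,j)\in\Omega}\langle z,v_j\rangle^2$. Replacing $u_i$ by $u_i-az$ lowers the trace of $U^TU$ by $a^2$. By concavity, it lowers $\|W\|_p^p$ by at least $\frac p2a^2n^{p-1}$. Restoring the observed entries is a rank-one correction, which by subadditivity of $\|\cdot\|_p^p$ costs at most $(|a|\ell)^p$. So if $|a|$ is of order one, recovery requires $\ell$ to be at least of order $n^{-(1-p)/p}$. We have not tried to optimize $\gamma$.

## 3 Exact thresholds for random and integer matrices

We now give two settings in which the margin costs no entries at all. The first is the *random orthogonal model* of [2]. Here $W=U\Sigma V^T$, where $U/\sqrt n$ and $V/\sqrt n$ are independent uniformly random orthonormal $r$-frames. The matrix $\Sigma$ is any deterministic positive diagonal matrix, and it may depend on $n$. Recall that $\tau_r$ is the first step at which every row and column contains $r$ entries.

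**Theorem 3.1** *Fix $r\ge1$ and $p_0\in(0,1)$, and let $W$ follow the random orthogonal model.*

*i) W.h.p., $W$ is the unique minimizer of (1) and (3) for all $s\ge\tau_r$ and all $p\in(0,p_0]$.*

*ii) For each $p\in(0,1)$, almost surely $W$ is not a minimizer of (3) for any $s<\tau_r$.*

*iii) W.h.p., $W$ is not a minimizer of (2) for any $s\le2n\log n$.*

**Proof.** i) Write $U=H(H^TH/n)^{-1/2}$, where $H$ has independent standard Gaussian entries, and likewise for $V$. W.h.p. both normalizing factors have singular values in $[1/2,2]$. By the law of large numbers, w.h.p. (4) holds for some $\mu=\mu(r)$. By Theorem 2.1, it remains to show that $\tau(n^{-\gamma})\le\tau_r$ w.h.p.

Condition on the order of the positions. A vertex of degree $D\ge r$ in $\Omega_{\tau_r}$ has $\lfloor D/r\rfloor$ disjoint $r$-tuples of neighbors. If it is not $n^{-\gamma}$-spanned, then each of the corresponding Gaussian $r\times r$ matrices has least singular value at most $2\sqrt r\,n^{-\gamma}$. This has probability at most $(Cn^{-\gamma})^{\lfloor D/r\rfloor}$. The vertices of degree at least $D_0:=r\lceil2/\gamma\rceil$ therefore contribute $o(1)$ in total.

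At Poisson time $d-\log d$, w.h.p. some row is still empty. At that time the expected number of vertices of degree below $D_0$ is at most $d^C$. So w.h.p. at most $d^{C+1}$ such vertices remain at step $\tau_r$, and they also contribute $o(1)$.

ii) Suppose that row $i$ has fewer than $r$ entries; the case of a column is symmetric. Choose $z\ne0$ orthogonal to the observed $v_j$, as a function of $V$ and $\Omega$ only. The feasible matrices $W+t\,e_i(Vz)^T$ have rank $r$ for small $t$. Along this line the derivative of $\|\cdot\|_p^p$ at $t=0$ is $p\,u_i^T(n\Sigma)^{p-1}z$. It is almost surely nonzero, since $u_i$ is rotation invariant, almost surely nonzero, and independent of $z$.

iii) Let $u,v\in\mathbb R^n$ be the first columns of $U,V$, with coordinates $u(i),v(j)$. If $W$ minimizes (2), then some subgradient $Y$ of the nuclear norm at $W$ is supported on $\Omega$. It satisfies $\|Y\|\le1$ and $Yv=u$. Hence

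$$u(i)^2\le\sum_{j:(i,j)\in\Omega}v(j)^2\qquad\text{for every }i. \tag{23}$$

For a standard Gaussian $g$, put $a=\mathbb P(g^2>2)$ and $b=\mathbb E[g^2\mathbf 1_{g^2\le2}]$. Then $a+b/2=\mathbb E\min\{g^2/2,1\}<1/2$. Choose $\varepsilon>0$ with

$$(2+\varepsilon)\big(a+(b+\varepsilon)/2\big)<1 .$$

By Poisson time $t=(2+\varepsilon)d$, w.h.p. more than $2n\log n$ entries have been revealed. It suffices to violate (23) at that time.

The vectors $u,v$ are normalized Gaussian vectors. So w.h.p. there are $n^{1+o(1)}e^{-(b+\varepsilon)t/2}$ rows with $u(i)^2>(b+\varepsilon)t$. Also, w.h.p. $(a+o(1))n$ columns have $v(j)^2>2$, and the sum of $v(j)^2$ over the other columns is $(b+o(1))n$. Condition on such $u$ and $v$.

A given row avoids all columns with $v(j)^2>2$ with probability $e^{-(a+o(1))t}$. Independently, by Chebyshev's inequality, the other columns contribute at most $(b+\varepsilon)t$ to the right side of (23) with probability $1-o(1)$. By the choice of $\varepsilon$, the expected number of rows violating (23) tends to infinity. The rows are independent, so w.h.p. some row violates it. □

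Thus $\tau_r$ is the exact threshold of (3) for every fixed $p<1$, and Theorem 2.1 is false for $p_0=1$.

For matrices with discrete entries, $r$ observations in each row and column need not suffice. For example, a block diagonal matrix with $r$ equal all-ones blocks has $\tau(0)=(1+o(1))rn\log n$ w.h.p. Even so, $M_p$-minimization needs no more entries than rank minimization.

**Theorem 3.2** *Fix $r$, $\mu$ and $p_0\in(0,1)$. Let $W$ be a deterministic matrix of rank $r$ with $\mu$-spread column and row spaces, whose entries are integers of absolute value at most $n^{o(1)}$. W.h.p., the first step at which $W$ is the unique minimizer of (1) is $\tau(0)$. From that step on, $W$ is also the unique minimizer of (3) for all $p\in(0,p_0]$.*

**Proof.** Write $W=U\Sigma V^T$. Then $\|\Sigma\|\le\|W\|_F/n\le n^{o(1)}$, and the rows of $U$ and $V$ have norm at most $C\sqrt d$. Let $U_0$ and $V_0$ be any nonsingular $r\times r$ submatrices of $U$ and $V$. The product $\det U_0\det\Sigma\det V_0$ is a nonzero minor of $W$, so its absolute value is at least $1$. It follows that $\sigma_r(U_0),\sigma_r(V_0)\ge n^{-o(1)}$.

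For large $n$, every $0$-spanned vertex is therefore $n^{-\gamma}$-spanned, and $\tau(n^{-\gamma})=\tau(0)$. The result follows from Theorem 2.1 and the remark preceding it. □

The constants in our proofs depend on $r$. We leave open how fast $r$ may grow with $n$, and how fast $p$ may tend to $1$, before the thresholds of (1) and (3) separate.
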